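\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\spec}{\operatorname{sp}}

\title[Weak convergence to saddle points]{Backtracking Gradient Descent on Hilbert spaces can converge weakly to a non-degenerate saddle point from an open set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Truong stated that Local Backtracking Gradient Descent on a separable Hilbert space generically does not converge weakly to a saddle point, provided that the function is $C^2$, has Hessian bounded on bounded sets, and satisfies a weak closedness property called Condition C. We show that this is false for a coercive quartic polynomial, from every initial point. Our main result is that it remains false under much stronger hypotheses, and that no rule for choosing small, non-summable learning rates repairs it.

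{\bf Theorem.} There is a coercive, weakly lower semicontinuous, $C^\infty$ Morse function $f$ on $\ell^2$ with the following properties.

a) Each derivative of order at least $2$ is bounded. Along weakly convergent sequences, $\nabla f$ is continuous in the weak topology and $\nabla^2f$ is continuous in the strong operator topology.

b) Gradient Descent converges weakly to one saddle point of Morse index $1$ from all points of a fixed non-empty open set, for {\bf every} sequence of positive learning rates with $\sum_n\delta_n=\infty$ and $\sup_n\delta_n<2/L$. Here $L$ is the Lipschitz constant of $\nabla f$.

The strong operator topology cannot be replaced by the operator norm in a). With that change, and any constant learning rate below $1/L$, weak convergence to a non-degenerate saddle point occurs only from a shy set of initial points.
\end{abstract}
\maketitle

A basic reason to trust Gradient Descent (GD) on non-convex problems is that it tends to avoid saddle points. By a GD sequence for $f$ we mean a sequence
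\[
x_{n+1}=x_n-\delta_n\nabla f(x_n)
\]
with learning rates $\delta_n>0$. A critical point is a saddle point if the Hessian there has a positive and a negative eigenvalue. For a $C^2$ function on $\R^d$ with $L$-Lipschitz gradient and a constant rate below $1/L$, almost no initial point leads to a saddle point \cite{lee, panageas}. There are now analogous results for a modified line search \cite{musat1} and for vanishing rates \cite{musat2}.

In infinite dimensions one often has only weak convergence, written $x_n\wto x$. This happens even for convex gradient flows \cite{baillon}. It is therefore natural to ask whether {\bf weak} limits avoid saddle points. Truong \cite{truong} took up this question in the following setting. Throughout, $X$ is a real separable Hilbert space.

{\bf Local Backtracking GD.} Let $f$ be $C^2$, with Hessian bounded on bounded sets. As in \cite{truong}, put $r(x)=1+\|x\|$, and let $L(x)$ be the supremum of $\|\nabla^2f\|$ on the ball $B(x,r(x))$. Given hyper-parameters $0<\alpha,\beta<1$ and $\bar\delta>0$, the rate $\delta_n$ is the first term $\delta$ of $\bar\delta,\beta\bar\delta,\beta^2\bar\delta,\ldots$ with $\delta L(x_n)<\alpha$ and $\delta\|\nabla f(x_n)\|<r(x_n)$.

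{\bf Condition C.} If $x_n\wto x$ and $\|\nabla f(x_n)\|\to0$, then $x$ is a critical point.

Parts 4) and 5) of Theorem 0.1 in \cite{truong} assert that under Condition C, for generic hyper-parameters and for $x_0$ outside a shy set, a weak limit of Local Backtracking GD is not a saddle point. (Part 4) assumes countably many saddle points, and part 5) assumes only separability.) A Borel set is shy if all its translates are null for some measure which is positive and finite on a compact set. Subsets of shy sets are also called shy. Shy sets have empty interior, and countable unions of shy sets are shy \cite{hunt}.

We first disprove both assertions with a quartic polynomial. That example has no minimiser, so the fault could lie with Condition C and not with GD. The real question is what happens for functions which behave well in the weak topology, in the following sense.

{\bf Condition C$^+$.} The function $f$ is $C^\infty$ and coercive, each of its derivatives of order at least $2$ is bounded on $X$, and $x_n\wto x$ implies
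\begin{gather*}
\liminf_n f(x_n)\geq f(x),\qquad \nabla f(x_n)\wto\nabla f(x),\\
\|\nabla^2f(x_n)v-\nabla^2f(x)v\|\to0\quad\text{for every }v\in X.
\end{gather*}

Such a function satisfies Condition C and attains its minimum. If a GD sequence converges weakly to a saddle point, then an unstable eigenvector of the saddle point is an approximate unstable eigenvector at {\bf every} late iterate. Moreover, the Hessians vary arbitrarily slowly as the steps tend to $0$. One would expect this to force escape. We show that it does not, however the (small) learning rates are chosen: constant, vanishing, adaptive or random.

The closest earlier examples known to us are not gradient systems. Gallay, Texier and Zumbrun \cite{gallay} stabilised linearly unstable fixed points of G\^ateaux differentiable maps. Rodrigues and Sol\`a-Morales \cite{rodrigues} did so for a $C^1$ map on a Hilbert space, using Kakutani's weighted shift. Mu\c{s}at and Boumal \cite[Remark 2.7]{musat2} observed that switching in a particular order between two unstable, non-symmetric matrices can destroy instability. For GD on $\R^d$, escape can take exponentially long \cite{du}, but it does take place. In our example the linearisations are symmetric and slowly varying, and one function has to work for all sequences of learning rates.

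A critical point is non-degenerate if its Hessian is invertible, and $f$ is Morse if all its critical points are non-degenerate. They are then isolated, hence countable. The Morse index is the dimension of the negative spectral subspace of the Hessian. We write $\spec(A)$ for the spectrum of $A$.

\begin{theorem}\label{main}
Let $X$ be an infinite dimensional separable Hilbert space.

1) There is a coercive continuous polynomial of degree $4$ on $X$ which satisfies Condition C and whose only critical point is a non-degenerate saddle point. Local Backtracking GD converges weakly to this point, for all hyper-parameters and all initial points.

2) There are a Morse function $f$ on $X$ satisfying Condition C$^+$, a saddle point $z$ of Morse index $1$, and a non-empty open set $U$ with the following property. Let $L=\sup_X\|\nabla^2f\|$. Every GD sequence with
\[
x_0\in U,\qquad \sup_n\delta_n<2/L,\qquad \sum_n\delta_n=\infty
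\]
converges weakly to $z$. This includes Local Backtracking GD started in $U$, for all hyper-parameters.

In parts 3) and 4), let $f$ be any $C^2$ function with $\|\nabla^2f\|\leq L$ whose Hessian is uniformly continuous on bounded sets. Fix rates $\delta_n<1/L$, independent of $x_0$, with $\inf_n\delta_n>0$.

3) There is a shy set $\mathcal E$ with the following property. If $x_0\notin\mathcal E$ and $\{x_n\}$ is bounded, then the Hessians $A_n=\nabla^2f(x_n)$ satisfy
\[
\liminf_n\operatorname{dist}(\lambda,\spec(A_n))=0\quad\text{whenever}\quad\limsup_n\min\spec(A_n)<\lambda<0.
\]

4) If $x_0\notin\mathcal E$, $x_n\wto z$ and $\|\nabla^2f(x_n)-\nabla^2f(z)\|\to0$, then $z$ is neither a non-degenerate saddle point nor a saddle point of finite Morse index.
\end{theorem}

\begin{proof}
All such spaces $X$ are isometric, so we may use any convenient model.

1) For $x=(u,v,y)\in\R^2\oplus L^2(1,3)$, put
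\[
f(x)=\frac14\|x\|^4-u^2+\frac12v^2-\frac12\int_1^3s\,y(s)^2ds+\frac{u^2}8\int_1^3y(s)ds.
\]
This polynomial is coercive, and $0$ is a non-degenerate saddle point. Suppose that $x_n\wto(u,v,y)$ and $\nabla f(x_n)\to0$. Along a subsequence $\|x_n\|^2\to R\geq\|y\|^2$. Taking weak limits in the gradient gives
\[
(R+1)v=0,\qquad(s-R)y(s)=\frac{u^2}8,\qquad u\Big(R-2+\frac14\int_1^3y\Big)=0.
\]
If $u\neq0$, then $|R-2|\leq\sqrt{2R}/4$, so $R\in[1,3]$. The second equation then has no solution in $L^2(1,3)$. Hence $u=0$, and then $v=0$ and $y=0$. This proves Condition C, and shows that $0$ is the only critical point.

Local Backtracking GD satisfies $f(x_{n+1})\leq f(x_n)-\frac12\delta_n\|\nabla f(x_n)\|^2$. So $\{x_n\}$ is bounded, $\inf_n\delta_n>0$, and $\nabla f(x_n)\to0$. By the above, every weakly convergent subsequence has limit $0$. Therefore $x_n\wto0$.

\medskip
2) Here is the idea. The saddle point has one unstable coordinate $u$. A ``clock'' $c$ drifts slowly along a curve which tends weakly to $0$, and takes the other variables through infinitely many cycles. Each cycle uses three fresh coordinates $a,p,q$. The vector $w=(u,a)$ is first squeezed onto a line. This line is then turned away from the $u$-axis, and finally $w$ is contracted along it. The last operation requires the position of the line to exponential accuracy, and this position depends on the unknown learning rates. We therefore let $W=(p,q)$ undergo the same turning, amplify it, and use it to aim the contraction.

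\medskip
{\bf Step 1: The clock.} Choose an even function $\phi\in C^\infty(\R)$ which vanishes outside $(-2,2)$ and has $\phi'<0$ on $(0,2)$. Put
\[
\gamma(t)=(\phi(t-i))_{i\in\mathbb Z}\in\ell^2(\mathbb Z).
\]
After dividing $\phi'$ by the positive, even, $1$-periodic function $\|\gamma'(t)\|$, we may assume that $\|\gamma'\|=1$.

The curve is injective, since $\gamma(t)=\gamma(t')$ gives $|t-i|=|t'-i|$ for at least two integers $i$. Also, $\gamma(t+1)$ is the shift of $\gamma(t)$, and $\gamma(t)\perp\gamma(t')$ when $|t-t'|\geq4$. By compactness, $\|\gamma(t)-\gamma(t')\|$ is bounded away from $0$ when $|t-t'|$ is. All derivatives of $\gamma$ are bounded, so the implicit function theorem gives a uniform tubular neighbourhood.

Precisely, let $d(c)=\operatorname{dist}(c,\gamma(\R))$. For small $\rho\in(0,\phi(1)/2)$, each point of $\mathcal T=\{d<\rho\}$ has a unique representation
\[
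c=\gamma(t)+\nu,\qquad\nu\perp\gamma'(t),\qquad\|\nu\|<\rho.
\]
Here $\|\nu\|=d(c)$, the function $t=t(c)$ is smooth with bounded derivatives of each positive order, and
\[
\nabla(d^2/2)=\nu,\qquad\nabla t=\frac{\gamma'(t)}{1-\langle\nu,\gamma''(t)\rangle}.
\]
We take $\rho$ so small that
\begin{equation}\label{angle}
\tfrac23\leq\langle\nabla t(c),\nabla t(c')\rangle\leq\tfrac32\quad\text{for }c,c'\in\mathcal T,\ \|c-c'\|<\rho.
\end{equation}

To obtain Condition C$^+$, we need cut-off functions which depend on finitely many coordinates. Choose smooth functions $\theta,\zeta:\R\to[0,1]$ as follows. The function $\theta$ equals $1$ on $[-\frac13,\frac13]$, vanishes outside $(-\frac23,\frac23)$, and satisfies $\sum_j\theta(t-j)=1$. The function $\zeta$ equals $1$ on $(-\infty,\rho/2]$ and $0$ on $[3\rho/4,\infty)$. Let $\Pi_j$ be the projection onto the coordinates $i$ with $|i-j|\leq4$. Put
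\[
\chi_j(c)=\theta(t(\Pi_jc)-j)\,\zeta(d(\Pi_jc))
\]
if $\Pi_jc\in\mathcal T$, and $\chi_j(c)=0$ otherwise. If $\chi_j(c)\neq0$, then the $j$-th coordinate of $c$ exceeds $\phi(1)-\rho>\rho$.

If $d(c)<\rho/2$, then
\begin{equation}\label{local}
\chi_j(c)=\theta(t(c)-j),\quad\text{and}\quad t(\Pi_jc)=t(c)\text{ when }\chi_j(c)\neq0.
\end{equation}
Indeed, if $|t(c)-j|<2$, then $\Pi_j$ fixes $\gamma(t)$ and $\gamma'(t)$. So $\Pi_jc=\gamma(t)+\Pi_j\nu$ is the representation of $\Pi_jc$. If $|t(c)-j|\geq2$, then the $j$-th coordinate of $c$ is less than $\rho$, and $\chi_j(c)=0=\theta(t(c)-j)$.

\medskip
{\bf Step 2: The function.} Let $X_0=\R\oplus\ell^2(\mathbb N;\R^3)\oplus\ell^2(\mathbb Z)$, with points $x=(u,y,c)$ and $y=(y_k)_{k\geq1}$. When $k$ is fixed we write
\begin{gather*}
y_k=(a,p,q),\qquad w=(u,a),\qquad W=(p,q),\\
\mu=k^{-2},\qquad\kappa=k^{-4},\qquad\eta=e^{-k^3},\qquad b=(1,\mu^2).
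\end{gather*}
The $k$-th cycle uses the potentials
\begin{align*}
V_0=V_7&=-\tfrac12u^2+\tfrac12a^2+\tfrac12|W|^2,\\
V_1&=-\tfrac12|w|^2+(a-\mu u)^2+\tfrac12|W-\eta b|^2,\\
V_2=V_4&=-\tfrac12|w|^2-\tfrac12|W|^2,\\
V_3&=-\tfrac12(u^2+2a^2)-\tfrac12(p^2+2q^2),\\
V_5&=-\tfrac12|w|^2+1000(\mu pu+qa)^2+\tfrac\kappa4(|W|^2-1)^2,\\
V_6&=-\tfrac12u^2+\tfrac12a^2+\tfrac\kappa2|W|^2.
\end{align*}
Each $V_i-V_0$ is a polynomial in $(\mu u,a,p,q)$ whose degree and coefficients are bounded independently of $k$. Choose $\psi\in C_c^\infty(\R)$ with $\psi(u)=u$ on $[-1,1]$, and $\omega\in C_c^\infty(\R^3)$ equal to $1$ on the ball of radius $3$. For $j=7k+i$ with $0\leq i\leq6$, put
\[
R_j(u,y_k)=\omega(y_k)\,(V_i-V_0)(\psi(u),y_k).
\]

Define waiting times
\[
T_{7k+1}=15k^8,\qquad T_{7k+5}=k^8,\qquad T_{7k+6}=k^5,
\]
and $T_{7k+i}=k^2$ for $i=0,2,3,4$. For $j=7k+i$, let the speed $s(t)$ be $1/T_j$ on $[j-\frac14,j+\frac14]$ and $k^{-2}$ on $[j+\frac13,j+\frac23]$. Put $s=1$ for $t\leq7$, and fill the gaps monotonically using one fixed smooth transition profile. Then $0<s\leq1$, all derivatives of $s$ are bounded, and $s\geq1/T_j$ on $[j-\frac13,j+\frac13]$. Since $s(t)=O(t^{-2})$ as $t\to\infty$, the function $h(t)=\int_t^\infty s$ is finite.

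For $j\geq7$, with $t=t(\Pi_jc)$, define
\[
F_j(x)=\chi_j(c)\Big[C_0+h(t)-\langle\Pi_jc,\gamma(t)\rangle+\tfrac12\|\gamma(t)\|^2+R_j(u,y_k)\Big],
\]
extended by $0$ where $\Pi_jc\notin\mathcal T$. The constant $C_0$ is chosen so that all $F_j\geq0$. Let $\Phi$ be smooth, with $\Phi(u)=-u^2/2$ for $|u|\leq1$ and $\Phi(u)=u^2/2$ for $|u|\geq2$. Put
\[
g(x)=\Phi(u)+\tfrac12\|y\|^2+\tfrac12\|c\|^2+\sum_{j\geq7}F_j(x).
\]

We check Condition C$^+$. The term $F_j$ vanishes unless the $j$-th coordinate of $c$ exceeds $\rho$. So the sum is locally finite, $g$ is smooth, and $\nabla^2g(x)-I$ has finite rank at each point. Near $0$ we have $g=\frac12\|x\|^2-u^2$, so $0$ is a non-degenerate saddle point of index $1$. Each $F_j$ is non-negative and depends on finitely many coordinates. Hence $g$ is coercive and weakly lower semicontinuous.

Apart from $u$, the term $F_j$ depends on the block of coordinates $(y_k,\Pi_jc)$, and each coordinate lies in at most $9$ blocks. The derivatives of $F_j$ of a given order are bounded uniformly in $j$, and those which involve $\partial_u$ are $O(\mu)=O(j^{-2})$. Thus, for $l\geq2$ and unit vectors $v_1,\ldots,v_l$,
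\[
|D^lF_j(x)[v_1,\ldots,v_l]|\leq C_l\big(j^{-2}+\|v_1\|_j\|v_2\|_j\big),
\]
where $\|\cdot\|_j$ is the norm of the $j$-th block. By the Cauchy--Schwarz inequality, $D^lg$ is bounded.

For each coordinate vector $v$, the derivative $\partial_vg$ is a series of smooth functions of finitely many coordinates. The series converges uniformly together with its gradient, and it is finite unless $v$ is the $u$-direction. So $x_n\wto x$ implies $\partial_vg(x_n)\to\partial_vg(x)$, and $\nabla^2g(x_n)v\to\nabla^2g(x)v$ in norm. By boundedness and density, the same holds for all $v$. This proves Condition C$^+$.

Now suppose that $d(c)<\rho/2$, $7k\leq t(c)\leq7k+7$, $|u|<1$ and $|y_k|<3$. By (\ref{local}), near such a point we have, with $t=t(c)$,
\begin{equation}\label{form}
g=C_0+h(t)+\tfrac12d(c)^2+V(t,w,W)+\tfrac12\sum_{m\neq k}|y_m|^2,
\end{equation}
where $V(t,w,W)=\sum_{i=0}^7\theta(t-7k-i)V_i(w,W)$.

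\medskip
{\bf Step 3: The motion of the clock.} Until Step 6 we consider GD sequences for $g$ with $0<\delta_n\leq10^{-4}$ and $\sum_n\delta_n=\infty$. A subscript $n$ refers to the $n$-th iterate. All implied constants are independent of $k$, of the rates and of the initial point.

Put $\epsilon_k=\exp(-k^{17/2})$, and let $\Omega_k$ be the set of points with
\[
d(c)<\rho/2,\quad7k\leq t(c)<7k+\tfrac14,\quad|u|\leq\epsilon_k,\quad|y_m|\leq\epsilon_k\text{ for all }m\geq k.
\]
Start in $\Omega_k$. The \emph{cycle} consists of the steps taken before $t_n$ first reaches $7k+7$. It is divided into phases. \emph{Hold $i$} consists of the steps with $|t_n-7k-i|\leq\frac13$, and \emph{switch $i$} consists of those with $\frac13<t_n-7k-i<\frac23$. The duration of a phase is the sum of its learning rates. Its end is the iterate produced by its last step.

{\bf Claim.} For large $k$, the cycle is finite and ends in $\Omega_{k+1}$. All its iterates, including the end, satisfy
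\begin{equation}\label{boot}
\begin{gathered}
d(c)<\rho/2,\qquad|w|\leq k^{-2},\qquad|W|\leq2,\\
|W|\leq k^{-2}\ \text{ outside hold 5, switch 5 and hold 6}.
\end{gathered}
\end{equation}

We prove (\ref{boot}) by induction on $n$. Each estimate for an iterate in Steps 3 and 4 uses (\ref{boot}) only at earlier iterates.

Assume (\ref{boot}) at $x_n$, so that (\ref{form}) applies. In a hold, $\partial_tV=0$. In a switch, the two potentials involved are $O(k^{-4})$, so $\partial_tV=O(k^{-4})$, whereas $s=k^{-2}$. Thus $\sigma_n=s(t_n)-\partial_tV$ lies between $\frac34s(t_n)$ and $\frac43s(t_n)$. We have $\nabla_cg(x_n)=\nu_n-\sigma_n\nabla t(c_n)$, that is,
\begin{equation}\label{clock}
c_{n+1}=c'+\delta_n\sigma_n\nabla t(c_n),\qquad c'=\gamma(t_n)+(1-\delta_n)\nu_n.
\end{equation}
For large $k$ we have $\|\sigma_n\nabla t(c_n)\|<\rho/2$, so the segment from $c'$ to $c_{n+1}$ lies in $B(\gamma(t_n),\rho/2)$. In particular, $d(c_{n+1})<\rho/2$. Since $t(c')=t_n$, integrating (\ref{angle}) along this segment gives
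\[
\tfrac12\delta_ns(t_n)\leq t_{n+1}-t_n\leq2\delta_ns(t_n).
\]

Hence the phases occur in order, and each is finite because $\sum_n\delta_n=\infty$. During a hold, $t$ advances by less than $1$. For $1\leq i\leq6$, it advances by at least $0.49$ in the steps with $|t_n-7k-i|\leq\frac14$. So the duration $D_i$ of hold $i$, once it is completed, satisfies $T_{7k+i}/5\leq D_i\leq2T_{7k+i}$. The upper bound also holds before completion. With $N=k^8$, we obtain
\begin{equation}\label{times}
\begin{gathered}
3N\leq D_1\leq30N,\qquad N/5\leq D_5\leq2N,\\
D_3\geq k^2/5,\qquad k^5/5\leq D_6\leq2k^5.
\end{gathered}
\end{equation}
All phases other than holds 1, 5 and 6 have duration $O(k^2)$.

\medskip
{\bf Step 4: One cycle.} Write $\epsilon=\epsilon_k$. Note that $\epsilon^{1/4}e^{CN}\to0$ as $k\to\infty$, for every constant $C$. Since $|\nabla_wV|=O(|w|)$, throughout the cycle
\begin{equation}\label{small}
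|w_n|\leq\epsilon e^{O(N)}\leq\epsilon^{3/4}.
\end{equation}
This gives the bound on $w$ in (\ref{boot}). Below, an equality $\xi=\eta e^{O(k^2)}$ means that $\xi>0$ and $|\log(\xi/\eta)|=O(k^2)$. Such a number is much smaller than $k^{-2}$ and much larger than $\epsilon^{3/4}$.

\emph{(i) Squeezing: hold 0 to switch 1.} Put $\theta_n=\theta(t_n-7k-1)$. Then
\[
W_{n+1}=(1-\delta_n\lambda_n)W_n+\delta_n\theta_n\eta b,
\]
where $|\lambda_n|\leq1$, and $\lambda_n=1$ before switch 1. Hence $W_n=\xi_nb+E_n$, where $\xi_n$ solves the corresponding scalar recursion starting from $0$, and $|E_n|\leq\epsilon e^{O(k^2)}$. We have $0\leq\xi_n\leq\eta$ up to the end of hold 1, and $\xi_n\geq\eta/2$ at that moment. So $\xi_n=\eta e^{O(k^2)}$ from then to the end of switch 1.

In hold 1 and switch 1, each step multiplies $|w|$ by at most $1+\delta_n$. It multiplies $a-\mu u$ by exactly $1+\delta_n-2\delta_n\theta_n(1+\mu^2)$, which in hold 1 lies in $[0,1-\delta_n]$. So at the end of switch 1,
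\[
|w|\leq\epsilon e^{D_1+O(k^2)},\qquad|w-u(1,\mu)|\leq\epsilon e^{-D_1+O(k^2)}.
\]

\emph{(ii) Turning: hold 2 to hold 4.} At each step, $w$ and $W$ are multiplied by the {\bf same} diagonal matrix. The product of these matrices is $G=\operatorname{diag}(G_1,G_2)$, where $1\leq G_1\leq G_2\leq e^{O(k^2)}$. The partial products obey the same bounds. Since $(1+2\delta_n)/(1+\delta_n)\geq e^{\delta_n/2}$, we have $G_2/G_1\geq e^{D_3/2}\geq\mu^{-2}$.

Put $v=(v_1,v_2)=Gb/|Gb|$ and $\tilde v=(\mu v_1,v_2)$. Then $v_2\geq v_1>0$, so $\frac12\leq|\tilde v|^2\leq1$. The key fact is that, whatever the rates were,
\[
\tilde v\ \text{ is parallel to }\ (\mu G_1,\mu^2G_2)=\mu\,G(1,\mu).
\]
Write $w=w^\parallel+w^\perp$, with $w^\parallel$ parallel and $w^\perp$ orthogonal to $\tilde v$. From now on write $W=\xi v+E$ with $E\perp v$. At the end of hold 4,
\begin{equation}\label{aligned}
\begin{gathered}
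\xi=\eta e^{O(k^2)},\qquad|E|\leq\epsilon e^{O(k^2)},\\
|w^\parallel|\leq\epsilon e^{D_1+O(k^2)},\qquad|w^\perp|\leq\epsilon e^{-D_1+O(k^2)}.
\end{gathered}
\end{equation}

\emph{(iii) Contracting: switch 4 and hold 5.} Now put $\theta_n=\theta(t_n-7k-5)$ and $\tilde W=(\mu p,q)$. Using (\ref{small}), we have
\begin{align*}
W_{n+1}&=\big[1+\delta_n(1-\theta_n)+\delta_n\theta_n\kappa(1-|W_n|^2)\big]W_n+O(\delta_n\epsilon^{3/2}),\\
w_{n+1}&=(1+\delta_n)w_n-2000\,\delta_n\theta_n\langle w_n,\tilde W_n\rangle\tilde W_n.
\end{align*}
The square bracket is a scalar. Therefore $|E_n|\leq\epsilon e^{O(N)}\leq\epsilon^{3/4}$, and $\xi_n=\eta e^{O(k^2)}$ up to the end of switch 4. In hold 5,
\[
\xi_{n+1}=\xi_n+\delta_n\kappa\xi_n(1-\xi_n^2)+O(\delta_n\epsilon^{3/2}).
\]
A step multiplies $\xi_n$ by at least $1+\delta_n\kappa/3$ if $\eta^2\leq\xi_n\leq\frac34$, and decreases it if $\xi_n\geq\frac54$. Every step changes it by $O(\kappa)$. So $0<\xi_n\leq\frac32$ throughout. Moreover, $\xi_n\geq\frac12$ after an initial part of hold 5 of duration $O(k^3/\kappa)=O(k^7)=o(N)$.

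Since $\tilde W_n=\xi_n\tilde v+O(\epsilon^{3/4})$, we obtain
\begin{align*}
w^\perp_{n+1}&=(1+\delta_n)w_n^\perp+O(\delta_n\epsilon^{3/2}),\\
w^\parallel_{n+1}&=\big(1+\delta_n-2000\,\delta_n\theta_n\xi_n^2|\tilde v|^2\big)w_n^\parallel+O(\delta_n\epsilon^{3/2}).
\end{align*}
The last factor always lies in $[0,1+\delta_n]$. It is at most $1-249\delta_n$ when $\theta_n=1$ and $\xi_n\geq\frac12$. By (\ref{times}) and (\ref{aligned}), at the end of hold 5,
\[
|w|\leq\epsilon e^{o(N)}\big(e^{D_5-D_1}+e^{D_1-249D_5}\big)+\epsilon^{3/2}e^{O(N)}\leq\epsilon e^{-N+o(N)}.
\]

\emph{(iv) Resetting: switch 5 to hold 7.} In switch 5 we have $|\nabla_WV|=O(\kappa)$. So $W$ moves by $O(k^{-2})$, and $|W|\leq2$. In hold 6, each step multiplies $W$ by $1-\delta_n\kappa$, so at its end $|W|\leq2e^{-k/5}\leq k^{-2}$. After that, $|W|$ does not increase. This completes the induction for (\ref{boot}).

These last phases have total duration $O(k^5)$, and $\log(\epsilon_k/\epsilon_{k+1})=O(k^{15/2})=o(N)$. So at the end of the cycle,
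\[
|w|\leq\epsilon_ke^{-N/2}\leq\epsilon_{k+1}.
\]
During the cycle, each $y_m$ with $m\neq k$ is multiplied by $\prod_n(1-\delta_n)\leq e^{-N}$. Thus the cycle ends in $\Omega_{k+1}$, and the Claim is proved.

\medskip
{\bf Step 5: Weak convergence.} Fix a large $k_0$. Let $U_0\subset\Omega_{k_0}$ be the non-empty open set
\[
d(c)<\rho/2,\quad7k_0<t(c)<7k_0+\tfrac14,\quad|u|<\epsilon_{k_0},\quad\|y\|<\epsilon_{k_0}.
\]
A sequence starting in $U_0$ runs through all cycles $k\geq k_0$. In cycle $k$ we have $c\in\mathcal T$, $|u|\leq k^{-2}$, $|y_k|\leq3$, and $|y_m|\leq2m^{-2}$ for $k_0\leq m<k$. The other $y_m$ have only shrunk since the start. So all these sequences lie in one bounded set.

By (\ref{form}) and (\ref{clock}), any fixed coordinate of $y$ or $c$ is multiplied by $1-\delta_n$ at each step of every sufficiently late cycle. Hence every coordinate tends to $0$ as $k\to\infty$, uniformly in the initial point and the rates. Therefore $x_n\wto0$.

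\medskip
{\bf Step 6: Making the function Morse.} Let $K$ be the weak closure of the set of all iterates of all sequences in Step 5. It is weakly compact and weakly metrizable, and contains $0$.

The only critical point of $g$ in $K$ is $0$. Indeed, by the uniformity in Step 5, any other point of $K$ is a weak limit of iterates whose clock values $t$ converge to a finite number. By Step 3 and (\ref{angle}), each iterate satisfies $\langle\nabla_cg,\gamma'(t)\rangle\leq-s(t)/2$. This inequality passes to the limit by Condition C$^+$.

Enumerate the coordinates of $X_0$, and let $\pi_M:X_0\to\R^M$ keep the first $M$. For each $M$, choose countably many functions in $C_c^\infty(\R^M\setminus\pi_MK)$ whose gradients span $\R^M$ at every point of this open set. Compose them with $\pi_M$, and list all the resulting functions as $\Theta_1,\Theta_2,\ldots$. Scale them so that $\|\Theta_l\|_{C^{l+2}}\leq2^{-l}$. For $\tau\in\ell^2$, put
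\[
g_\tau=g+\sum_l\tau_l\Theta_l.
\]
By uniform convergence, $g_\tau$ satisfies Condition C$^+$, and $\nabla^2g_\tau(x)-I$ is compact. At points of $K$, the function $g_\tau$ has the same derivatives as $g$. So the sequences in Step 5 and the Hessian at $0$ are unchanged.

If $x\notin K$, then $\pi_Mx\notin\pi_MK$ for all large $M$, by weak compactness. Hence the vectors $\nabla\Theta_l(x)$ span a dense subspace. The range of $\nabla^2g_\tau(x)$ is closed and has finite codimension. Therefore $(x,\tau)\mapsto\nabla g_\tau(x)$ is a smooth submersion on $(X_0\setminus K)\times\ell^2$. Its zero set is a separable smooth manifold, whose projection to $\ell^2$ is Fredholm of index $0$. The regular values of this projection are the $\tau$ for which all critical points of $g_\tau$ outside $K$ are non-degenerate. By the Sard--Smale theorem \cite{smale}, a smooth Fredholm map between separable Hilbert manifolds has a residual set of regular values. Fix one such $\tau$. Then $g_\tau$ is Morse.

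Finally, take $L\geq\max\{2\cdot10^4,\sup\|\nabla^2g_\tau\|\}$ and put
\[
X=X_0\oplus\R,\qquad f(x,x')=g_\tau(x)+\tfrac L2(x')^2,\qquad U=U_0\times\R,\qquad z=0.
\]
Then $f$ is Morse, satisfies Condition C$^+$, and has $\|\nabla^2f\|=L$ everywhere. Rates as in the statement are at most $10^{-4}$, so Step 5 applies. They also satisfy $\prod_n|1-\delta_nL|=0$, so the last coordinate tends to $0$.

For Local Backtracking GD we have $L(x)=L$ and $\|\nabla f(x)\|\leq L\|x\|$ on $X$. So its rate is a constant smaller than $\alpha/L$. This proves 2).

\medskip
3) Suppose that $\{x_n\}$ is bounded and that the conclusion fails for some $\lambda<0$. Then there is $\Gamma>0$ such that, for large $n$, the set $\spec(A_n)$ misses $[\lambda-\Gamma,\lambda]$ and meets $(-\infty,\lambda-\Gamma)$. Let $P_n\neq0$ be the spectral projection of $A_n$ for the latter interval, and put $Q_n=I-P_n$.

The descent inequality used in 1) gives $\nabla f(x_n)\to0$, and hence $\|A_{n+1}-A_n\|\to0$. We have $P_n=\varphi(A_n)$ for one continuous function $\varphi$. Approximating $\varphi$ by polynomials on $[-L,L]$ shows that $\|P_{n+1}-P_n\|\to0$.

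Put $C=\sqrt2(2+1/L)$, and choose $\varepsilon>0$ with $2C\varepsilon\leq\Gamma\inf_n\delta_n$ and $\varepsilon\leq|\lambda|/5$. Choose $r>0$ such that $\|\nabla^2f(x)-A_n\|\leq\varepsilon$ whenever $\|x-x_n\|\leq r$. Next choose an integer $l>8/(|\lambda|r)$. Finally choose $m$ such that for all $n\geq m$ the spectral gap holds, $\|P_{n+1}-P_n\|\leq\varepsilon$, and
\begin{equation}\label{Z}
\|\nabla f(x_n)\|\leq1/l.
\end{equation}
Let $Z_{m,l}$ be the closed set of all initial points whose GD sequence satisfies (\ref{Z}) for all $n\geq m$.

Consider the cones $\mathcal K_n=\{\Delta:\|Q_n\Delta\|\leq\|P_n\Delta\|\}$, and a second GD sequence $x_n+\Delta_n$. We always have $\|\Delta_{n+1}\|\leq2\|\Delta_n\|$. Suppose that $n\geq m$, $\Delta_n\in\mathcal K_n$ and $\|\Delta_n\|\leq r$. Then $\Delta_{n+1}$ differs from $(I-\delta_nA_n)\Delta_n$ by at most $\varepsilon\|\Delta_n\|/L$. Since $I-\delta_nA_n\geq0$ and $\|\Delta_n\|\leq\sqrt2\|P_n\Delta_n\|$, it follows that
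\begin{align*}
\|P_{n+1}\Delta_{n+1}\|&\geq\big(1+\delta_n(|\lambda|+\Gamma)-C\varepsilon\big)\|P_n\Delta_n\|,\\
\|Q_{n+1}\Delta_{n+1}\|&\leq\big(1+\delta_n|\lambda|+C\varepsilon\big)\|P_n\Delta_n\|.
\end{align*}
Thus $\Delta_{n+1}\in\mathcal K_{n+1}$, and $\|P_n\Delta_n\|$ grows at least by a fixed factor greater than $1$.

Consequently, if $0\neq\Delta_m\in\mathcal K_m$ and $\|\Delta_m\|\leq r$, then there is $n\geq m$ with $\Delta_n\in\mathcal K_n$ and $r/2<\|\Delta_n\|\leq r$. For this $n$,
\[
\|\nabla f(x_n+\Delta_n)-\nabla f(x_n)\|\geq\Big(\frac{|\lambda|}{\sqrt2}-\varepsilon\Big)\|\Delta_n\|\geq\frac{|\lambda|r}4>\frac2l.
\]
So $x_0+\Delta_0\notin Z_{m,l}$.

The map $x_0\mapsto x_m$ is $C^1$, and its derivative $J$ is invertible because $\delta_n<1/L$. In a fixed countable dense subset of $X\setminus\{0\}$, choose $v$ with $\|Q_mJv\|<\|P_mJv\|$. The previous paragraph applies to $\Delta_0=sv$ for all small $s\neq0$. Hence, for some positive integer $i$, the point $x_0$ belongs to
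\[
Z_{m,l,v,i}=\{x\in Z_{m,l}:\ x+sv\notin Z_{m,l}\text{ for }0<|s|<1/i\}.
\]
This set is Borel, since its complement in $Z_{m,l}$ is an $F_\sigma$ set. It meets each line parallel to $v$ in a countable set. So all its translates are null for Lebesgue measure on $\R v$, and it is shy. We let $\mathcal E$ be the union of these countably many sets.

\medskip
4) The sequence is bounded, since it converges weakly. Put $A=\nabla^2f(z)$. If $z$ were a saddle point of either kind, there would be $\lambda\notin\spec(A)$ with $\min\spec(A)<\lambda<0$. Norm convergence of self-adjoint operators implies Hausdorff convergence of their spectra. So this $\lambda$ would contradict 3).
\end{proof}

{\bf Remarks:}

1) The argument in \cite{truong} projects the sequence to a plane through the saddle point, and applies the centre-stable manifold theorem to a map of that plane. The gap is that the projected sequence need not be an orbit of that map. Our examples do not contradict parts 1)--3) of the theorem in \cite{truong}. The sequences in part 2) above do not converge strongly, because the clock stays away from $0$.

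2) The two examples fail for different reasons. In part 1), every bounded sequence with $\nabla f(x_n)\to0$ converges weakly to the saddle point, whichever algorithm produces it. Under Condition C$^+$, on the other hand, suppose that $x_n\wto z$ and $\liminf_n\min\spec(\nabla^2f(x_n))\geq0$. Then $\nabla^2f(z)\geq0$. So a method which achieves approximate second order optimality has no saddle point as a weak limit. In part 2) the failure is due to GD itself.

3) The direct sum of $m$ copies of the function in part 2) gives an example of Morse index $m$. Also, if $x_*\in U$, then $R^2f(x_*+x/R)$ has the same properties and the same $L$, with $U$ replaced by $R(U-x_*)$. Taking $R$ large, the open set can be made to contain any given bounded set. In particular, for a given distribution of the initial point, the probability of failure can be made arbitrarily close to $1$.

4) Part 4) applies to any function with Condition C$^+$ whose Hessians converge in operator norm along weakly convergent sequences. This is the sense in which part 2) is sharp. The norm convergence required in part 4) is also automatic in Browder's Class $(S)_+$ \cite{browder}, since there $x_n\wto z$ and $\nabla f(x_n)\to0$ imply $x_n\to z$. Parts 3) and 4) concern rates fixed in advance, and we do not claim them for general adaptive rules.

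5) Part 3) shows that one feature of our construction is forced. Under Condition C$^+$, if $x_n\wto z$, then $\limsup_n\min\spec(A_n)\leq\min\spec(\nabla^2f(z))$. So, for rates as in part 3) and outside a shy set, weak convergence to a saddle point requires the spectra of the $A_n$ to accumulate on the whole interval $[\min\spec(\nabla^2f(z)),0]$. In our example, the fresh coordinates sweep through this interval in every cycle.

6) The clock is a slowly descending valley, in the spirit of the ``Mexican hat'' examples in finite dimensions (see \cite{absil}). The proof of part 3) combines the classical method of invariant cones with the principle that slow variation preserves a spectral dichotomy (see \cite{coppel}). The construction in part 2) relies on cut-off functions, and we do not know whether the function there can be real analytic.

\end{document}
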